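# Doing best with less! The Optimal Sampling Plan for Empirical Pairwise Loss Estimation/Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical pairwise loss over $N$ observations is to be estimated from $n$ of its terms, chosen with the help of auxiliary information. Davy, Clémençon and Laclau found the best Poisson plan for this task. We determine the smallest variance over *all* sampling plans, with its exact constant, at every budget $1\ll n\ll N^2$. The constant is the value of a linear program describing the neighbourhood of one observation in the graph of sampled pairs. It improves on the Poisson constant by at least the squared mean loss, and the ratio between the two can be arbitrarily large. At linear budgets, no adaptive, nonlinear or biased procedure does better in a local minimax sense. We also prove a uniform deviation bound whose leading term carries the optimal variance, and a corresponding excess risk bound.

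## 1 Introduction

With a budget of $n$ loss evaluations, which pairs should one look at? Ranking, clustering and metric learning all lead to averages

$$\widehat U_N=\frac1{\bar N}\sum_{i<j}\ell(Z_i,Z_j),\qquad \bar N=\frac{N(N-1)}2,$$

that are too costly to compute in full. Suppose that each observation comes with a cheap auxiliary variable $W_i$. Davy, Clémençon and Laclau [6, Theorem 1] showed that the best Poisson plan selects pairs with probabilities proportional to $\rho^*(W,W')=\mathbb E[\ell^2\mid W,W']^{1/2}$. For $n=o(N^2)$, the variance added by sampling is then $(1+o(1))(\mathbb E\rho^*)^2/n$. They also proved a uniform deviation bound [6, Theorem 2], and left open the problem of learning bounds that account for variance reduction.

Two pairs that share an observation have correlated losses. The accuracy of a plan therefore depends on the shape of the sampled graph as well as on its inclusion probabilities. This paper optimizes the graph and the weights together.

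**Contributions.** (i) (Sec. 3.1) We find the asymptotically minimal variance over all plans, both for the Horvitz–Thompson (HT) estimator and for general linear unbiased estimators. The lower bound is non-asymptotic, and only a second moment is assumed. (ii) (Sec. 3.2) For $n=cN$, the linear optimum is also a local minimax bound for all sequential procedures. For bounded losses, a pilot sample reaches it without knowledge of the loss. (iii) (Sec. 4) For $n=cN$, we replace the variance proxy of [6, Theorem 2] by the smallest worst-case variance that any plan can give the HT estimator, and we derive variance-aware learning rates.

**Related work.** For a total of independent measurements, the optimal variance is given by the Godambe–Joshi bound [8] and Neyman allocation [14]. Independence fails for pairs. With equal weights and no auxiliary information, regular graphs are known to be optimal [4, 11]; see [13] for recent constructions. Kong and Zheng [10] stratify on the observations themselves and obtain an added variance $o(1/n)$, which corresponds to $W=Z$ below. Weights on a given graph are optimized in [18]. Independent sampling of observations under a labelling budget is optimized in [17]. Deviation bounds are available for uniformly sampled pairs [5] and for a given graph [9, 12]. To our knowledge, the optimum over all plans with auxiliary information had not been determined.

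Several tools are borrowed. The symmetry constraint of our linear program is the mass-transport principle [1]. Building a finite graph from a rational solution of such constraints is a device from graph limit theory [7]. Section 3.2 uses Stein's idea of a least favourable direction [15], and the fact that adaptive queries do not help in Gaussian linear problems [16].

## 2 Background and preliminaries

### 2.1 Survey sampling of pairs

Let $(Z_i,W_i)_{i\le N}$ be independent copies of $(Z,W)$, with values in standard Borel spaces. Replacing $Z$ by $(Z,W)$, we assume that $W$ is a function of $Z$. Write $\mu$ for the law of $W$ and $\mathbf W=(W_1,\dots,W_N)$. The loss is symmetric and $\|\ell\|^2=\mathbb E\ell^2(Z,Z')<\infty$, where $Z'$ is an independent copy of $Z$. Put $U=\mathbb E\ell(Z,Z')$ and $\ell_{ij}=\ell(Z_i,Z_j)$.

A *linear strategy* consists of a random set $S$ of pairs, real weights $\omega_{ij}=\omega_{ji}$ vanishing outside $S$, and an offset $b$. These are jointly independent of the $Z_i$ given $\mathbf W$, and they satisfy

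$$\mathbb E[\omega_{ij}\mid\mathbf W]=\omega^0_{ij}:=1/\bar N,\qquad \mathbb E[b\mid \mathbf W]=0.$$

The estimator is $T=b+\sum_{i<j}\omega_{ij}\ell_{ij}$. It satisfies $\operatorname{Var}T=\operatorname{Var}\widehat U_N+\mathbb E(T-\widehat U_N)^2$, and we call the last term its *risk*. The HT estimator of a plan with inclusion probabilities $\pi_{ij}(\mathbf W)>0$ has $b=0$ and $\omega_{ij}=\mathbf 1\{ij\in S\}/(\bar N\pi_{ij})$. This covers every pair-level and observation-level plan in [6].

Let $\mathcal R_N(n)$ be the infimum of the risk over linear strategies with $\mathbb E|S|\le n$. Let $\mathcal R^{\rm HT}_N(n)$ be the same infimum over HT estimators.

### 2.2 $U$-statistics given the auxiliary information

Define

$$m(W,W')=\mathbb E[\ell\mid W,W'],\qquad a(Z,W')=\mathbb E[\ell\mid Z,W']-m(W,W'),$$
$$r(Z,Z')=\ell(Z,Z')-m(W,W')-a(Z,W')-a(Z',W).$$

We also set

$$s^2=\mathbb E[r^2\mid W,W'],\quad v=\operatorname{Var}(\ell\mid W,W'),\quad \bar a(Z)=\mathbb E[a(Z,W')\mid Z],\quad \gamma=\mathbb E\bar a^2.$$

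Then $(\rho^*)^2=m^2+v$ and $\mathbb Ev=2\mathbb Ea^2+\mathbb Es^2$. Given $\mathbf W$, the $Z_i$ are independent and this is Hoeffding's orthogonal decomposition. For fixed coefficients $x_{ij}$, the conditional variance of $\sum_{i<j}x_{ij}\ell_{ij}$ is therefore

$$Q(x)=\sum_i\mathbb E\Big[\Big(\sum_{j\ne i}x_{ij}a(Z_i,W_j)\Big)^2\,\Big|\,\mathbf W\Big]+\sum_{i<j}x_{ij}^2s^2(W_i,W_j).\tag{1}$$

## 3 Optimal survey sampling & $U$-statistics

### 3.1 Arbitrary plans *vs* Poisson plans

Formula (1) involves only what each observation sees of its neighbours. A *star law* $\nu$ is the law of a random list

$$\big(W;\,(W_1',u_1),\dots,(W_D',u_D)\big),\qquad W\sim\mu,\quad D\ge0,$$

made of a root and its weighted neighbours. Its intensity $\Lambda$ is defined by $\int\phi\,d\Lambda=\mathbb E\sum_{k\le D}\phi(W,W_k',u_k)$. We require two properties.

- **(S1)** $\Lambda$ is invariant under $(w,w',u)\mapsto(w',w,u)$.
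- **(S2)** For some $B<\infty$, we have $D\le B$ and $|u_k|\le B$, and the $(w,w')$-marginal of $\Lambda$ is at most $B\,\mu\otimes\mu$.

There is then a bounded symmetric *density* $f$ such that $\int u\,\phi(w,w')\,d\Lambda=\int f\phi\,d\mu^{\otimes2}$ for all integrable $\phi$. We call $\nu$ *unbiased* if $f\equiv2$. Its *size* is $\mathbb ED/2$ and its *cost* is

$$K_\ell(\nu)=\mathbb E\Big(\sum_{k\le D}u_ka(Z,W_k')-2\bar a(Z)\Big)^2+\frac12\,\mathbb E\sum_{k\le D}u_k^2s^2(W,W_k'),$$

where $Z$ is drawn from its law given $W$, independently of the rest of the star. Put

$$\sigma^2(c)=c\,\inf\{K_\ell(\nu):\ \nu\text{ unbiased, of size at most }c\}.\tag{2}$$

Define $\sigma_+^2(c)$ in the same way, with all $u_k\ge0$. The cost, the size, the density and (S1) are linear in $\nu$, and $N$ does not appear in (2).

**Theorem 1 (Optimal pairwise sampling).** *Assume only that $\|\ell\|<\infty$.*

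*(i) For all $N\ge2$ and $n>0$,*

$$\mathcal R_N(n)\ge\frac{\sigma^2(n/N)}n-\frac{\mathbb Ev}{\bar N},\qquad \mathcal R^{\rm HT}_N(n)\ge\frac{\sigma_+^2(n/N)}n-\frac{\mathbb Ev}{\bar N}.$$

*(ii) The functions $\sigma^2$ and $\sigma^2_+$ extend continuously to $[0,\infty]$, with $\sigma^2(\infty)=\sigma_+^2(\infty)=(\mathbb Es)^2$. If $n\to\infty$, $n=o(N^2)$ and $n/N\to c\in[0,\infty]$, then*

$$n\,\mathcal R_N(n)\to\sigma^2(c),\qquad n\,\mathcal R^{\rm HT}_N(n)\to\sigma_+^2(c).$$

*Both limits are approached by plans that never select more than $n$ pairs.*

For finite $c$, these plans place disjoint copies of one finite graph at random in a stratified population (Appendix A). For $c=\infty$, they use nearly regular graphs between strata, and the optimal link function is $s$ rather than $\rho^*$. The next result compares the optimum with the Poisson constant of [6].

**Proposition 1.** *For every $c\in[0,\infty]$,*

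$$(\mathbb Es)^2\le\sigma^2(c)\le\sigma_+^2(c)\le(\mathbb E\sqrt v)^2\le(\mathbb E\rho^*)^2-U^2.$$

Under the standing assumption $U>0$ of [6], the improvement is thus strict at every budget in this range, with the same estimator.

### 3.2 Sequential and nonlinear procedures

A *procedure* sees $\mathbf W$ and a random seed. It queries entries of the array $(\ell_{ij})$ one at a time, choosing each query and when to stop from the earlier answers. It may return any measurable function of what it has seen. It has *budget* $n$ if, on every input, its expected number of queries is at most $n$.

Such a procedure can exploit special structure, such as low rank. A lower bound must therefore range over losses with the same second moments.

**Theorem 2 (Optimality among all procedures).** *Let $v$ be bounded, $c\in(0,\infty)$ and $n=cN$. There are a symmetric $\lambda\in L^2(\mu^{\otimes2})$ and models $\mathsf M_{d,\tau}$, for $d\ge1$ and $\tau\in\mathbb R$, each specifying a law of $Z$ and a loss, with the following properties. In $\mathsf M_{d,\tau}$, the variable $W$ has law $\mu$, the conditional mean loss is $m+\tau\lambda$, and the conditional variance form is (1). If $\tau$ is an unobserved centred Gaussian variable of variance $N^{-1/2}$, then*

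$$\lim_{N\to\infty}\ \inf_T\ \sup_{d\ge1}\ n\,\mathbb E_\tau\mathbb E_{\mathsf M_{d,\tau}}(T-\widehat U_N)^2=\sigma^2(c),$$

*where $T$ ranges over all procedures with budget $n$, biased or not.*

Boundedness of $v$ follows from Assumption 1 of [6]. Like $\rho^*$, the solution of (2) depends on unknown moments. These can be learned at no first-order cost.

**Proposition 2.** *Fix $\mu$, $c\in(0,\infty)$ and $M$. There is one sequence of design-unbiased two-phase procedures, using at most $n=cN$ evaluations for large $N$, such that $\limsup n\,\mathbb E(T-\widehat U_N)^2\le\sigma^2(c)$ for every law of $Z$ given $W$ and every loss with $|\ell|\le M$.*

### 3.3 Estimation examples

**Example 1: no auxiliary information.** Let $W$ be constant and $v=2\gamma+s^2>0$. Put $\psi(0)=0$ and $\psi(d)=d/(4\gamma d+2s^2)$ for integers $d\ge1$, and interpolate linearly. Then

$$\sigma^2(c)=\sigma^2_+(c)=\frac c{\psi(2c)}-4c\gamma .\tag{3}$$

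This equals $s^2+2\gamma(1-2c)$ for $c\le1/2$. It equals $s^2$ whenever $2c$ is a positive integer, which is the regular graph value of [4, 11]. The Poisson constant is $U^2+2\gamma+s^2$.

**Example 2: cancelling neighbours.** Let $Z=(W,\xi)$ consist of two independent uniform signs, and let $\ell=2+\xi W'+\xi'W$. Then $(\mathbb E\rho^*)^2=6$ and $(\mathbb E\sqrt v)^2=2$, while $a(Z,w')=\xi w'$ and $s=\bar a=0$. With probability $p=\min(c,1)$, give the root two neighbours, $+1$ and $-1$, each of weight $1/p$. Otherwise give it none. This star law is unbiased and has size $p$ and cost zero. Hence $\sigma_+^2\equiv0$, even at sublinear budgets.

## 4 Pairwise learning based on optimally sampled pairs

Consider losses $(\ell_\theta)_{\theta\in\Theta}$, and write $\bar U(\theta)$ for the HT estimator of $\widehat U_N(\theta)$. We keep the first two assumptions of [6].

- **(A1)** $|\ell_\theta|\le M$.
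- **(A2)** $|\ell_\theta-\ell_{\theta'}|\le L\|\theta-\theta'\|$.

We also assume that, for each $\eta>0$, the set $\Theta$ contains an $\eta$-net of finite cardinality $\mathcal N(\eta)$. One plan must now serve every $\theta$, so we define

$$\sigma_\Theta^2(c)=c\,\inf_\nu\sup_{\theta\in\Theta} K_{\ell_\theta}(\nu).$$

Throughout this section, $\nu$ ranges over unbiased star laws with nonnegative weights and size at most $c$.

**Theorem 3 (Uniform deviation with the optimal variance).** *Fix $c,\varepsilon>0$ and let $n=cN$.*

*(i) There are plans selecting at most $n$ pairs, and constants $C,N_0$, such that the following holds for all $N\ge N_0$, $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta-Ce^{-2\sqrt N}$,*

$$\sup_{\theta}|\bar U(\theta)-\widehat U_N(\theta)|\le\sqrt{\frac{2(\sigma_\Theta^2(c)+\varepsilon)\,t}n}+\frac{CMt}n+2L\eta,\qquad t=\log\frac{4\mathcal N(\eta)}\delta .$$

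*(ii) Every plan of expected size at most $n$ satisfies*

$$\sup_\theta\mathbb E\big(\bar U(\theta)-\widehat U_N(\theta)\big)^2\ge\frac{\sigma^2_\Theta(c)}n-\frac{M^2}{\bar N}.$$

The probability is over both the data and the plan. The constants $C,N_0$ depend on the model, $c$ and $\varepsilon$.

In [6, Theorem 2], the variance factor is $M^2\bar N^{-2}\sum_{i<j}(\pi_{ij}^{-1}-1)$. By Cauchy–Schwarz, it is at least $M^2(1/n-1/\bar N)$ whatever the link function. In contrast, for every symmetric link $\rho$ bounded above and away from zero, (9) below gives

$$\sigma_\Theta^2(c)\le\sup_\theta\ \mathbb E\rho\;\mathbb E\big[\operatorname{Var}(\ell_\theta\mid W,W')/\rho\big].$$

This also improves on the finer quantity $\mathbb E\rho\,\mathbb E[\ell_\theta^2/\rho]$ behind the bounds in the appendix of [6]. Moreover, the remainder $2L\eta$ replaces $L\eta/\pi_{\min}$, which is at least $(N-1)L\eta/(2c)$.

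Let $\theta^*$ minimize $U(\theta)$ and let $\bar\theta$ minimize $\bar U(\theta)$. Write $\mathcal E(\theta)=U(\theta)-U(\theta^*)$ and $\zeta(g)=\operatorname{Var}\mathbb E[g(Z,Z')\mid Z]$.

**Corollary 1 (Excess risk).** *Let $\alpha\in[0,1]$. Suppose that the functions $g_\theta=(\ell_\theta-\ell_{\theta^*})/\mathcal E(\theta)^{\alpha/2}$, for $\mathcal E(\theta)>0$, form a totally bounded subset of $L^2$. Put*

$$\kappa=\inf_\nu\sup_\theta\{4\zeta(g_\theta)+K_{g_\theta}(\nu)\}.$$

*With the quantifiers and the probability of Theorem 3(i), there are plans for which*

$$\mathcal E(\bar\theta)\le\Big(\frac{2(\kappa+\varepsilon)\,t}N\Big)^{1/(2-\alpha)}+\frac{CMt}N+3L\eta .$$

The hypothesis always holds for $\alpha=0$. For $\alpha>0$ it is a compact form of the usual margin condition. The term $4\zeta$ is the asymptotic variance with all pairs, so the price of sampling in the leading term is $K$.

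## 5 Conclusion & perspectives

The accuracy attainable with a given number of pairs is governed by the local problem (2). Its solution improves on every Poisson plan and carries over to learning bounds. Some limitations remain. The program has no general closed form, and we give no rate of convergence in Theorem 1(ii) and no bound on the size of a near-optimal graph. The results of Sections 3.2 and 4 concern linear budgets only. Solving (2) efficiently and treating kernels of higher order are natural next steps.

## Organisation of the appendix

- Appendix A constructs the sampling plans.
- Appendix B proves the results of Sections 3 and 4.

## A Notations and sampling plans

### A.1 Tiled plans

Fix increasing finite partitions of the auxiliary space that generate its $\sigma$-field, and discard null cells. For one such partition $\mathcal P$, a subscript $\mathcal P$ denotes the quantities of Section 2.2 computed with the cell of $W$ as auxiliary variable. Let $\mathcal G$ be the event that every cell has empirical frequency within $N^{-1/4}$ of its mass. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le2|\mathcal P|e^{-2\sqrt N}$.

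Given an integer $R\ge1$, deal the units of each cell, in order of index and in rotation, into $R$ *strata*. Stratum $k$ has $N_k$ units and nominal mass $\mu_k$, equal to the mass of its cell divided by $R$. The *type* of a pair of units is its unordered pair of strata $kl$. Let $N_{kl}$ be the number of pairs of that type. Put $\mu_{kl}=2\mu_k\mu_l$ for $k\neq l$ and $\mu_{kk}=\mu_k^2$. On $\mathcal G$, we have $N_{kl}/\bar N=\mu_{kl}+O(N^{-1/4})$.

A *template* consists of $\mathcal P$, $R$ and a finite simple graph whose vertices, called slots, are labelled by strata. It has $h_k$ slots with label $k$ and $e_H$ edges. Its edges $g$ carry real numbers $x_g$ that sum to one within each type. It is *uniform* if $x_g$ depends only on the type of $g$. Fill the slots independently, using the law of $Z$ given the relevant cell, and put

$$\Psi(\ell)=\operatorname{Var}\sum_g x_g\,\mu_{\operatorname{type}(g)}\,\ell_g .$$

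Let $\beta h_k<\mu_k$ for all $k$, and let $1\le q\le\beta N$. For large $N$, the *tiled plan* with $q$ copies is defined as follows.

- On $\mathcal G$, fill the slots of $q$ disjoint copies of the graph by uniform sampling without replacement from the corresponding strata. Give each copy of an edge $g$ of type $kl$ the weight $x_gN_{kl}/(q\bar N)$.
- Off $\mathcal G$, average a simple random sample of $\lfloor n\rfloor$ pairs.

On $\mathcal G$, the weights of type $kl$ sum to $N_{kl}/\bar N$. By symmetry, each has conditional mean $1/\bar N$, so this is a linear strategy. For a uniform template, the sampled pairs of a given type all have the same weight, so the estimator is the HT estimator. The event $\mathcal G^c$ contributes to the risk at most

$$\mathbb E[\ell_{12}^2\mathbf 1_{\mathcal G^c}]/\lfloor n\rfloor=o(1/n).\tag{4}$$

**Lemma 1.** *On $\mathcal G$, given the cells and the placement, $T-\widehat U_N$ has mean zero and variance $Q_{\mathcal P}(\omega)-Q_{\mathcal P}(\omega^0)$. Moreover,*

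$$|qQ_{\mathcal P}(\omega)-\Psi(\ell)|+|NQ_{\mathcal P}(\omega^0)-4\gamma_{\mathcal P}|\le CN^{-1/4}\|\ell\|^2,$$

*where $C$ depends only on the template and $\mu$.*

*Proof.* The conditional mean loss is constant on each type, and $\omega$ and $\omega^0$ have the same total there. This gives mean zero. Neither $Q_{\mathcal P}(\omega)$ nor $Q_{\mathcal P}(\omega-\omega^0)$ depends on the placement. Expanding the latter and averaging over placements gives the variance formula.

The copies are conditionally independent, so $qQ_{\mathcal P}(\omega)$ is $\Psi$ with $\mu_{kl}$ replaced by $N_{kl}/\bar N$. The estimate for $Q_{\mathcal P}(\omega^0)$ follows from (1) by replacing cell frequencies with cell masses. Only finitely many conditional second moments occur, and each is at most $C\|\ell\|^2$. ∎

### A.2 From a star law to a template

For an unbiased star law, $\mathbb E[\bar a(Z)\sum_ku_ka(Z,W_k')]=2\gamma$. Hence

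$$K_\ell(\nu)+4\gamma=\mathbb E\Big(\sum_ku_ka(Z,W'_k)\Big)^2+\frac12\mathbb E\sum_ku_k^2s^2(W,W_k').\tag{5}$$

**Lemma 2.** *Let $\nu$ be unbiased and of size at most $c$. Let $\mathcal L$ be a set of losses that is totally bounded in $L^2$, and let $\varepsilon>0$. There are a template and a number $\beta>0$ such that $\beta h_k<\mu_k$ for all $k$, $\beta e_H<c$, and*

$$\sup_{\ell\in\mathcal L}\big|\Psi(\ell)/\beta-4\gamma_{\mathcal P}(\ell)-K_\ell(\nu)\big|\le\varepsilon .$$

*If $\nu$ has nonnegative weights, the template can be chosen uniform.*

*Proof.* **Step 1: finitely many cells.** Replace each auxiliary value in the star by its cell. This gives an unbiased star law for the coarsened model. We show that its cost $K_{\ell,\mathcal P}$ tends to $K_\ell(\nu)$ as $\mathcal P$ is refined.

By martingale convergence, $a_{\mathcal P}\to a$ and $r_{\mathcal P}\to r$ in $L^2$. Thus $\gamma_{\mathcal P}\to\gamma$, and $s^2_{\mathcal P}\to s^2$ in $L^1$. By (S2), the last term of (5) converges.

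For the other term, write $Z=\chi(W,\xi)$ with $\xi$ uniform on $[0,1]$ and independent of the star. Put $A(w,w',\xi)=a(\chi(w,\xi),w')$, and define $A_{\mathcal P}$ from $a_{\mathcal P}$ in the same way. Draw $\widetilde W$ afresh from $\mu$ conditioned on the cell of $W$. The coarsened term is $\mathbb E(\sum_ku_kA_{\mathcal P}(\widetilde W,W_k',\xi))^2$. By Cauchy–Schwarz and (S2), the $L^2$ distance between this sum and $\sum_ku_kA(W,W_k',\xi)$ is at most

$$B^2\Big(\|A_{\mathcal P}-A\|+\sqrt2\,\big\|A-\mathbb E[A\mid\operatorname{cell}(W),W',\xi]\big\|\Big).$$

These norms are taken with $W,W',\xi$ independent, and both tend to zero.

The maps $\ell\mapsto K_{\ell,\mathcal P}^{1/2}$ are seminorms bounded by $C_B\|\ell\|$, uniformly in $\mathcal P$. The convergence is therefore uniform on $\mathcal L$. Fix a sufficiently fine $\mathcal P$. From now on only finitely many moments of $\ell$ matter, so small changes of weights or probabilities change costs by $o(1)\|\ell\|^2$.

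**Step 2: finitely many weights.** Round the weights to a fine grid containing zero. Multiply them by a factor close to one, depending on the unordered pair of cells, to restore $f\equiv2$. Delete neighbours of weight zero. This preserves (S1) and nonnegativity, and does not increase the size. If uniformity is not required, take $R=1$ and go to Step 4.

**Step 3: weights determined by the type.** Suppose that the weights are positive. For cells $k,l$ of masses $\mu_k,\mu_l$, the shares

$$p_{kl}(u)=\frac{u\,\Lambda(k,l,u)}{2\mu_k\mu_l}$$

are symmetric in $k,l$ and sum to one over $u$. Perturb the weight values slightly, separately for each unordered pair of cells, so that the shares are multiples of some $1/R$ and still sum to one. Partition $\mathbb Z_R$ into sets $I_{kl}(u)=I_{lk}(u)$ of sizes $Rp_{kl}(u)$.

Give the root an independent uniform label $x\in\mathbb Z_R$. If the root is in cell $k$, give each neighbour $(l,u)$ a label $y$ such that $x+y$ is an independent uniform element of $I_{kl}(u)$. The intensity of $((k,x),(l,y),u)$ becomes

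$$\frac2u\,\frac{\mu_k}R\,\frac{\mu_l}R\;\mathbf 1\{x+y\in I_{kl}(u)\}.$$

The star law on the strata $(k,x)$ thus satisfies (S1) and is unbiased. Its size and cost are unchanged, and each weight is now a function of the type. From here on, $k$ and $l$ denote strata.

**Step 4: a finite graph.** The star takes finitely many values, which we call shapes. Condition (S1) is a homogeneous linear system with integer coefficients in their probabilities. It therefore has rational probability solutions $P'$ arbitrarily close to the given one.

Let $h_0$ be a common denominator of $P'$. Take a left set and a right set of $h_0$ slots, each with shape frequencies $P'$. Give every slot one half-edge for each neighbour in its shape. By (S1), the left half-edges marked $(k,l,u)$ can be matched bijectively with the right half-edges marked $(l,k,u)$. This gives a bipartite multigraph.

Number its edges $1,\dots,E$. Replace each slot $i$ by the slots $(i,z)$, $z\in\mathbb Z_E$. Replace edge number $j$, from the left slot $i$ to the right slot $i'$, by the edges $\{(i,z),(i',z+j)\}$. Parallel edges receive different shifts, so the new graph is simple. Its shape frequencies are still $P'$.

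Let $h$ be its number of slots. As $P'$ approaches the given law, $h_k/h\to\mu_k$ and $e_H/h$ tends to the size. The total weight of type $kl$, divided by $h$, tends to $\mu_{kl}$. Define $x_g$ as $u_g$ divided by the total weight of its type, so that $hx_g\mu_{\operatorname{type}(g)}/u_g\to1$. After Step 3, this template is uniform. By (1) and (5), $h\Psi(\ell)$ tends to the cost plus $4\gamma_{\mathcal P}$. To conclude, put $\beta=(1-\varepsilon')/h$, choosing first $\varepsilon'$ small and then $P'$ sufficiently close. ∎

## B Technical proofs

### B.1 Proof of Theorem 1

Mixing two star laws mixes their sizes and costs. Hence $\sigma^2(c)/c$ and $\sigma_+^2(c)/c$ are convex. They are finite by (9), and therefore continuous on $(0,\infty)$.

**The star of a sample.** Let $(S,\omega)$ have bounded weights and be independent of the $Z_i$ given $\mathbf W$. Choose a unit $I$ uniformly. Take $W_I$ as root, with neighbours $(W_j,N\omega_{Ij})$ for $Ij\in S$.

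Each sampled pair is counted in both directions, which gives (S1). The pair marginal of $\Lambda$ is at most $(N-1)\mu^{\otimes2}$, which gives (S2). This star law $\nu_\omega$ has size $\mathbb E|S|/N$, and its density satisfies

$$\int f\phi\,d\mu^{\otimes2}=\mathbb E\sum_{i\ne j}\omega_{ij}\phi(W_i,W_j).\tag{6}$$

For a linear strategy, (6) gives $f\equiv2$. Comparing (1) and (5) then yields

$$N\,\mathbb EQ(\omega)=K_\ell(\nu_\omega)+4\gamma.\tag{7}$$

**Lower bound.** Conditioning on $(\mathbf W,S,\omega,b)$ shows that the risk is at least $\mathbb EQ(\omega-\omega^0)$. Since $\mathbb E[\omega\mid\mathbf W]=\omega^0$, this equals $\mathbb EQ(\omega)-\mathbb EQ(\omega^0)$. By (1),

$$\mathbb EQ(\omega^0)=\frac{4(N-2)\gamma}{N(N-1)}+\frac{\mathbb Ev}{\bar N}\le\frac{4\gamma}N+\frac{\mathbb Ev}{\bar N}.\tag{8}$$

Together with (7), this proves (i) for bounded weights.

For general weights, fix $\varepsilon\in(0,1)$ and put

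$$\omega^B=\omega\mathbf 1\{\|\omega\|_\infty\le B\},\qquad \Delta=\omega^0-\mathbb E[\omega^B\mid\mathbf W].$$

The event $\mathcal A_B=\{\|\Delta\|_\infty\le\varepsilon/\bar N\}$ has probability tending to one as $B\to\infty$. Define a new strategy as follows.

- On $\mathcal A_B$, use $(S,\omega^B)$ with probability $1-\varepsilon$. Otherwise take all pairs, with weights $\omega^0+(1-\varepsilon)\Delta/\varepsilon\in[0,2/\bar N]$.
- Off $\mathcal A_B$, take all pairs with weights $\omega^0$.

The new weights are bounded and have conditional mean $\omega^0$. They are nonnegative if $\omega$ is. Whenever all pairs are taken, $Q$ is at most the integrable variable $G=4\bar N^{-1}\sum_{i<j}v(W_i,W_j)$. Thus $\mathbb EQ$ increases by at most $\varepsilon\mathbb EG+\mathbb E[G\mathbf 1_{\mathcal A_B^c}]$. The expected size increases by at most $\bar N(\varepsilon+\mathbb P(\mathcal A_B^c))$. Apply (7), let $B\to\infty$ and then $\varepsilon\to0$, and use continuity. This proves (i).

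**Upper bound for $0<c<\infty$.** Apply Lemma 2 to a nearly optimal star law and take $q=\lfloor\beta N\rfloor$. Since $\beta e_H<c$, at most $n$ pairs are used for large $N$. By Lemma 1 and (4), the risk is at most $(K_\ell(\nu)+\varepsilon+o(1))/N$. Uniform templates give the HT statement.

**Upper bound for $c=0$.** Apply Lemma 2 with any size bound $c_0>0$, and take $q=\lfloor n/e_H\rfloor$. By Lemma 1 and (4), $n$ times the risk is asymptotically at most

$$e_H\Psi\le c_0\big(K_\ell(\nu)+4\|\ell\|^2+\varepsilon\big).$$

Therefore $\limsup n\mathcal R_N(n)\le\liminf_{c_0\to0}\sigma^2(c_0)$. The same argument applies to $\mathcal R_N^{\rm HT}$ and $\sigma_+^2$.

**Upper bound for $c=\infty$.** Fix $\mathcal P$ and $\varepsilon>0$, and take $R=1$. Write $s_{kl}$ for the values of $s_{\mathcal P}$. On $\mathcal G$, allocate

$$n_{kl}=\Big\lfloor n\mu_{kl}\frac{s_{kl}+\varepsilon}{\mathbb Es_{\mathcal P}+\varepsilon}\Big\rfloor$$

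pairs to type $kl$. For large $N$, we have $1\le n_{kl}\le N_{kl}$. Among simple graphs with $n_{kl}$ edges of this type, choose one that minimizes the sum of squared degrees. Degrees within a stratum then differ by at most one, since otherwise an edge could be moved from a higher-degree to a lower-degree unit. Permute the units uniformly within strata. Off $\mathcal G$, use simple random sampling as before.

The HT weights on type $kl$ equal $N_{kl}/(\bar Nn_{kl})=O(1/n)$. As in Lemma 1, the error has conditional mean zero. For each unit $i$ and stratum $l$, the sum $\sum_{j\in l}(\omega_{ij}-\omega^0_{ij})$ is this weight times the deviation of a degree from its stratum average. It is therefore $O(1/n)$, and the first term of $Q_{\mathcal P}(\omega-\omega^0)$ is $O(N/n^2)=o(1/n)$. The second term is at most

$$\sum_{kl}\frac{N_{kl}^2s_{kl}^2}{\bar N^2n_{kl}}\le(1+o(1))\frac{(\mathbb Es_{\mathcal P}+\varepsilon)^2}n .$$

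As $\mathcal P$ is refined, $\mathbb Es_{\mathcal P}\to\mathbb Es$. Hence $\limsup n\mathcal R^{\rm HT}_N(n)\le(\mathbb Es)^2$.

**Conclusion.** Given $c_j\to0$ or $c_j\to\infty$, choose $N_j$ so large that $n_j=c_jN_j\to\infty$ and $n_j=o(N_j^2)$. Comparing (i) with the last two upper bounds gives

$$\limsup_{c\to0}\sigma^2(c)\le\liminf_{c\to0}\sigma^2(c),\qquad \limsup_{c\to\infty}\sigma^2(c)\le(\mathbb Es)^2,$$

and likewise for $\sigma_+^2$. Section B.2 shows directly that $\sigma^2\ge(\mathbb Es)^2$. The continuous extensions therefore exist, and (i) matches the upper bound in every regime. ∎

### B.2 Proof of Proposition 1 and of formula (3)

It suffices to treat $0<c<\infty$. For an unbiased star law of size at most $c$,

$$2\,\mathbb Es=\int us\,d\Lambda\le\Big(2c\int u^2s^2\,d\Lambda\Big)^{1/2}\le2\sqrt{cK_\ell(\nu)} .$$

This is the first inequality, and the second is immediate.

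For the third, let $\rho$ be symmetric and bounded above and away from zero. Fix an integer $D_0\ge2c\sup\rho/\mathbb E\rho$. Offer the root $D_0$ independent candidates $W'\sim\mu$. Keep each with probability $2c\rho(W,W')/(D_0\mathbb E\rho)$, and give it weight $\mathbb E\rho/(c\rho(W,W'))$. This star law is unbiased and has size $c$. Given $Z$, the candidates contribute independent terms of mean $2\bar a(Z)/D_0$. Using (S1),

$$K_\ell(\nu)=\frac12\int u^2v\,d\Lambda-\frac{4\gamma}{D_0}=\frac{\mathbb E\rho\;\mathbb E[v/\rho]}c-\frac{4\gamma}{D_0}.\tag{9}$$

Take $\rho$ equal to $\sqrt v$ clipped to $[\varepsilon,1/\varepsilon]$, and let $\varepsilon\to0$. The last inequality of the proposition is Jensen's inequality for the Euclidean norm of $(m,\sqrt v)$.

For (3), put $Y=\sum_ku_k$, so that $\mathbb EY=2$. Since $\sum_ku_k^2\ge Y^2/D$, formula (5) gives

$$K_\ell(\nu)+4\gamma\ge\mathbb E\Big[\frac{Y^2}{4\psi(D)};\,D\ge1\Big]\ge\frac1{\mathbb E\psi(D)}\ge\frac1{\psi(2c)} .$$

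The second step is Cauchy–Schwarz. The third holds because $\psi$ is concave and nondecreasing. Equality holds when $D\in\{\lfloor2c\rfloor,\lceil2c\rceil\}$ has mean $2c$ and $u_k=2\psi(D)/(D\psi(2c))$. ∎

### B.3 Proof of Theorem 2

**The direction $\lambda$.** For bounded symmetric $f$, let $F(f)$ be the infimum of the cost over star laws with density $f$ and size at most $c$. Then $F$ is convex and nonnegative, and $F(2)=\sigma^2(c)/c$.

With probability $p=\min(1,2c)$, give the root one independent neighbour of weight $f(W,W')/p$. This shows that $F(f)\le8\gamma+\mathbb E[f^2v]/p$. As $v$ is bounded, $F$ is bounded on $L^2$ balls, and hence continuous for the $L^2$ norm. By the Hahn–Banach theorem it has a subgradient at $f\equiv2$. That is, there is a symmetric $\lambda\in L^2$ with

$$F(f)\ge\sigma^2(c)/c+\mathbb E[\lambda(f-2)]\quad\text{for all }f.\tag{10}$$

**The models.** Let $A_p(w,w')$, $p\ge1$, be the coefficients of $A(w,w',\cdot)$ in an orthonormal basis of $L^2[0,1]$, with $A$ as in Lemma 2. An observation in $\mathsf M_{d,\tau}$ consists of $W\sim\mu$, a standard Gaussian sequence $(G_p)$ and a standard Gaussian vector $H\in\mathbb R^d$, all independent. The loss is

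$$(m+\tau\lambda)(W,W')+\sum_p\big(A_p(W,W')G_p+A_p(W',W)G_p'\big)+s(W,W')\frac{\langle H,H'\rangle}{\sqrt d}.$$

It has the required conditional mean and variance form.

**Upper bound.** The risk of a linear strategy depends only on these conditional moments. In $\mathsf M_{d,\tau}$ it therefore equals the risk for $\ell+\tau\lambda$ in the original model. For a tiled plan with $q=\lfloor\beta N\rfloor$, the square root of the risk is a seminorm bounded by $C\|\cdot\|/\sqrt N$. Since $\mathbb E\tau^2\to0$, the plans of Section B.1 give the upper bound.

**Reduction to a Gaussian array.** Fix $N$. Given $H_1,\dots,H_{j-1}$, the vector $(\langle H_i,H_j\rangle/\sqrt d)_{i<j}$ is centred Gaussian. Its covariance tends in probability to the identity as $d\to\infty$. By induction on $j$, the array of normalized inner products converges in total variation to an array of independent standard Gaussians.

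The risk of a procedure is the expectation of a nonnegative function of $\mathbf W$ and the loss array. Its supremum over $d$ is therefore at least its value $\varrho_N$ in the limit model. In that model, after integrating out $\tau$, the array is Gaussian given $\mathbf W$, with variance form

$$\widetilde Q(x)=Q(x)+N^{-1/2}\Big(\sum_{i<j}x_{ij}\lambda(W_i,W_j)\Big)^2 .$$

**Lower bound.** The event that the procedure makes a specified sequence of queries and then stops depends only on $\mathbf W$, the seed and the answers to those queries. On that event, the conditional law of the array is thus the usual Gaussian law given the entries in the queried set $S$. The conditional variance of $\widehat U_N$ is then $\min\widetilde Q(\omega-\omega^0)$ over $\omega$ supported on $S$. Hence $\varrho_N$ is at least the expectation of this minimum.

Minimize instead over increasing finite sets of rational vectors that contain zero and exhaust the rational vectors. By dominated convergence, there is a bounded measurable $\omega=\omega(\mathbf W,S)$, supported on $S$, with

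$$\mathbb E\widetilde Q(\omega-\omega^0)\le\varrho_N':=\varrho_N+N^{-2}.$$

The joint law of $(\mathbf W,S,\omega)$ defines a star law $\nu_\omega$ as in Section B.1, of size at most $c$. By (6) and Jensen's inequality, its density satisfies

$$|\mathbb E[\lambda(f-2)]|\le2N^{1/4}\sqrt{\varrho_N'}.$$

The expression $N\mathbb EQ(\omega-\omega^0)$ differs from $K_\ell(\nu_\omega)$ in two ways. It has $\frac2{N-1}\sum_{j\ne i}a(Z_i,W_j)$ in place of $2\bar a(Z_i)$, and it has $\omega-\omega^0$ in place of $\omega$ in the $s^2$ term. These changes have total squared norm at most $(4\mathbb Ea^2+2\mathbb Es^2)/(N-1)$. The triangle inequality and (10) now give

$$\frac{\sigma^2(c)}c-2N^{1/4}\sqrt{\varrho'_N}\le K_\ell(\nu_\omega)\le\Big(\sqrt{N\varrho_N'}+\sqrt{\frac{2\mathbb Ev}{N-1}}\Big)^2 .$$

Along any subsequence on which $N\varrho_N$ is bounded, the correction on the left tends to zero. Thus $\liminf N\varrho_N\ge\sigma^2(c)/c$ for every sequence of procedures. ∎

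### B.4 Proof of Proposition 2

List all templates with rational $x_g$, together with a rational $\beta$ such that $\beta h_k<\mu_k$ and $\beta e_H<c$. This countable list depends only on $\mu$ and $c$. For its $j$th member, put $V_j=\Psi_j/\beta_j-4\gamma_{\mathcal P_j}$. By Lemma 2 and continuity in $(x_g,\beta)$, we have $\inf_jV_j\le\sigma^2(c)/c$.

Each $V_j$ is a known polynomial in the expectations of $\ell_{12}$, $\ell_{12}^2$ and $\ell_{12}\ell_{13}$ multiplied by cell indicators. Evaluate all pairs among the first $p=\lfloor N^{1/4}\rfloor$ units, and estimate these expectations by $U$-statistics. The plug-in estimates satisfy $\mathbb E|\widehat V_j-V_j|\le C_jp^{-1/2}$.

Let $\hat\jmath$ minimize $\widehat V_j$ over $j\le J_N$. Run the corresponding tiled plan with $q=\lfloor\beta_{\hat\jmath} N\rfloor$, fresh randomness and budget $cN-\sqrt N$. Every candidate is design-unbiased, so the whole procedure is too.

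Let $E_j$ be the error of plan $j$. Let $\widetilde E_j$ be its error after the first $p$ observations are redrawn from their laws given their cells in $\mathcal P_j$. On the event $\mathcal G$ of this plan, $|E_j-\widetilde E_j|\le C_jp/N$. On the same event, Lemma 1 gives

$$N\,\mathbb E[\widetilde E_j^2\mid\text{cells, pilot data}]=V_j+O(N^{-1/4}).$$

Off that event, $|E_j|\le2M$. It follows that

$$N\,\mathbb E[E_j^2\mathbf 1\{\hat\jmath=j\}]\le V_j\,\mathbb P(\hat\jmath=j)+\epsilon_{j,N},$$

where $\epsilon_{j,N}\to0$ does not depend on the loss, the conditional law or $J_N$.

Let $J_N\to\infty$ so slowly that the first $J_N$ plans are feasible within the budget and $\sum_{j\le J_N}(\epsilon_{j,N}+C_jp^{-1/2})\to0$. Summing over $j$ gives

$$N\,\mathbb EE_{\hat\jmath}^2\le\mathbb EV_{\hat\jmath}+o(1)\le\min_{j\le J_N}V_j+o(1).\qquad∎$$

### B.5 Proof of Theorem 3

We use two published inequalities.

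- *Bernstein* [3, Sections 2.4 and 2.8]. Let $Y$ be a sum of independent centred variables bounded by $B$, with $\operatorname{Var}Y\le V$. Then $\log\mathbb Ee^{xY}\le x^2V/(2(1-Bx/3))$ for $0\le x<3/B$. This bound on the exponential moment implies $\mathbb P(Y>\sqrt{2Vt}+Bt/3)\le e^{-t}$.
- *Arcones–Giné* [2, Proposition 2.3]. Let $k$ be symmetric, with $|k|\le B$ and $\mathbb E[k(Z,Z')\mid Z]=0$. Then $\mathbb P(|\bar N^{-1}\sum_{i<j}k(Z_i,Z_j)|>x)\le c_1e^{-c_2Nx/B}$, for absolute constants $c_1,c_2>0$.

(i) The class is totally bounded in $L^2$. Apply Lemma 2 to a star law that is nearly optimal for $\sigma_\Theta^2(c)$, and use the uniform template with $q=\lfloor\beta N\rfloor$. Fix $\theta$ and put $D_N=\bar N^{-1}\sum_{i<j}r_{\mathcal P}(Z_i,Z_j)$. On $\mathcal G$,

$$\bar U-\widehat U_N+D_N=\sum_{ij\in S}\omega_{ij}\big(\ell_{ij}-m_{\mathcal P}(W_i,W_j)\big)-\frac1{\bar N}\sum_i\sum_{j\ne i}a_{\mathcal P}(Z_i,W_j).$$

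Condition on the cells and the placement. The right side is a sum of independent centred terms, one for each copy of the template and one for each unused unit. Each is bounded by $2M/q+4hM/N$, where $h=\sum_kh_k$. The standard deviation of the sum is at most $Q_{\mathcal P}(\omega-\omega^0)^{1/2}+M/\sqrt{\bar N}$. By Lemmas 1 and 2, with sufficiently accurate choices above, its variance is at most $(\sigma^2_\Theta(c)+\varepsilon)/n$ for all $\theta$ and all large $N$.

Apply Bernstein's inequality to both tails, and apply the Arcones–Giné inequality unconditionally to $D_N$. On $\mathcal G$, outside an event of probability $3e^{-t}$,

$$|\bar U(\theta)-\widehat U_N(\theta)|\le\sqrt{2(\sigma^2_\Theta(c)+\varepsilon)t/n}+CMt/n .$$

Take a union bound over the $\eta$-net. The weights are nonnegative and sum to one, so $\bar U-\widehat U_N$ is $2L$-Lipschitz in $\theta$. This proves (i).

(ii) The star law $\nu_\omega$ does not depend on $\theta$. For bounded weights, take the supremum over $\theta$ in the bound obtained from (7) and (8). The truncation argument of Section B.1 applies uniformly in $\theta$, because $G\le4M^2$ and $\sigma^2_\Theta(c)/c$ is finite and convex. ∎

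### B.6 Proof of Corollary 1

Apply Lemma 2 to the class $(g_\theta)$ and a star law that is nearly optimal for $\kappa$. Use the uniform template with $q=\lfloor\beta N\rfloor$. Fix $\theta$ with $\mathcal E(\theta)>0$, and use the notation of Section 2.2 for the loss $\ell_\theta-\ell_{\theta^*}$. On $\mathcal G$,

$$\bar U(\theta)-\bar U(\theta^*)-\mathcal E(\theta)=Y_1+Y_2+Y_3 .$$

Here $Y_1=\sum_{ij\in S}\omega_{ij}(\ell_{ij}-m_{\mathcal P}(W_i,W_j))$. The terms $Y_2$ and $Y_3$ are the linear and degenerate parts of the centred $U$-statistic with kernel $m_{\mathcal P}$.

Given the cells and the placement, $Y_1$ is a sum of $q$ independent centred terms, with total variance $Q_{\mathcal P}(\omega)$. The variable $Y_2$ depends only on the cells. It is a sum of $N$ independent centred terms, with total variance $4(\zeta-\gamma_{\mathcal P})/N$. All these terms are bounded by $CM/N$. By Lemmas 1 and 2 and homogeneity, for large $N$ and on $\mathcal G$, the two variances add up to at most $(\kappa+\varepsilon)\mathcal E(\theta)^\alpha/N$.

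Bound $\mathbb E[\mathbf 1_{\mathcal G}e^{-x(Y_1+Y_2)}]$ by applying Bernstein's exponential moment bound first conditionally to $Y_1$ and then to $Y_2$. Apply the Arcones–Giné inequality to $Y_3$. By a union bound, with the stated probability, every net point with $\mathcal E(\theta)>0$ satisfies

$$\mathcal E(\theta)\le\bar U(\theta)-\bar U(\theta^*)+\Gamma\,\mathcal E(\theta)^{\alpha/2}+\frac{CMt}N,\qquad \Gamma=\sqrt{\frac{2(\kappa+\varepsilon)t}N}.$$

Let $\theta$ be a net point within distance $\eta$ of $\bar\theta$. Then $\bar U(\theta)-\bar U(\theta^*)\le L\eta$. Young's inequality gives $\Gamma\mathcal E^{\alpha/2}\le\frac\alpha2\mathcal E+(1-\frac\alpha2)\Gamma^{2/(2-\alpha)}$, and hence

$$\mathcal E(\theta)\le\Gamma^{2/(2-\alpha)}+2L\eta+2CMt/N .$$

This also holds if $\mathcal E(\theta)=0$. Since $\mathcal E(\bar\theta)\le\mathcal E(\theta)+L\eta$, the proof is complete. ∎
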